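\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\wstar}{\wb^\star}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
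\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof That Transformers with CoT\\ Discover Heavy-Ball Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-thought (CoT) reasoning lets a transformer run an iterative algorithm,
one step per generated token. \citet{cai2026} proved that a linear transformer
trained first to imitate gradient descent, and then only to predict the true
regression weights, ends up approximating the optimally tuned Heavy-Ball method.
Their proof uses more than fifty lemmas. In this paper, we give a self-contained
proof that uses eight. The main observation is that the second training stage
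reduces to fitting a geometric sequence by weighted least squares, and that on
the relevant region this problem is strongly convex in the first two terms of
the sequence. The shorter argument also proves more. The second stage converges
at an exponential rate, where only a polynomial rate was known, and the distance
from the learned iterates to Heavy-Ball is bounded from both sides.
\end{abstract}

\section{Introduction}

Language models often reason better when they write out intermediate steps, a
technique known as chain-of-thought (CoT) reasoning \citep{wei2022}. To
understand what such steps compute, it helps to have a model whose training can
be followed from start to finish.

In-context linear regression has become the standard model of this kind.
\citet{vonoswald2023} observed that a linear attention layer can carry out a
gradient step. \citet{zhang2024,ahn2023,gatmiry2024} analyzed the algorithms that
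training selects in one-layer, deep and looped models. \citet{huang2025} proved
that one layer with CoT learns multi-step gradient descent from a
gradient-descent teacher. Most recently, \citet{cai2026} added a second training
stage, supervised only by the true weights. They proved that the model then
overtakes its teacher and approaches the Heavy-Ball method of
\citet{polyak1964}.

The proof of \citet{cai2026}, which is the only one we know of, is long. It
locates the critical points of a rational function by ordering ratios of
coefficients and applying Descartes' rule of signs, first for an infinite
horizon, then for a finite horizon, and then in finite dimension. It also follows
the first stage through many phases, and uses a matrix-valued integration by
parts to bound the parameters when the stages change. In this work, we ask:
\emph{Is there a simple reason why this nonconvex training problem finds
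acceleration?} We show that there is, since the essential part of the problem
becomes strongly convex after a change of variables.

Our contributions are the following.
\begin{itemize}[leftmargin=*,nosep]
\item We replace the landscape analysis by one Hessian computation. The leading
coefficients of the model's iterates form, up to sign, a geometric sequence
$a,ab,ab^2,\dots$, and the reduced loss is strongly convex in $(a,ab)$. This gives
a Polyak--\L ojasiewicz (PL) inequality at once. A single test point then locates
the minimizer.
\item We shorten the analysis of the first stage. Euler's identity for a linear
function bounds the positional parameters. This one bound keeps the layers
balanced, prevents a return to the origin, and supplies what the second stage
needs.
\item We strengthen the theorem. The time needed in the second stage drops from
a polynomial in $d/\epsilon$ to $O(T\log(d/\epsilon))$, where $d$ is the
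dimension, $T$ the number of CoT steps and $\epsilon$ the accuracy. The
comparison with Heavy-Ball gains a lower bound of the same form as the upper
bound.
\end{itemize}
We keep the reduction to polynomials and the overall plan of \citet{cai2026}, but
we assume none of their results. Appendix~\ref{app:related} lists the ideas that
we borrow.

\section{Preliminaries}
This section recalls the setting of \citet{cai2026}, which we adopt without
change.

\subsection{In-Context Weight Prediction with CoT}
\noindent\textbf{The task.}
Draw $\wstar,\xb_1,\dots,\xb_n$ independently from $N(0,\Ib_d)$ and put
$y_i=\xb_i^\top\wstar$. The model must recover $\wstar$ from
$\Xb=n^{-1/2}[\xb_1,\dots,\xb_n]$ and $\yb=n^{-1/2}[y_1,\dots,y_n]$. We write
$\Sb=\Xb\Xb^\top$, so that $\Xb\yb^\top=\Sb\wstar$.

\noindent\textbf{The model.}
Let $\eb_0,\dots,\eb_{T-1}$ be the standard basis of $\R^T$. A history
$\wb_0=\zero,\wb_1,\dots,\wb_t$ with $t<T$ is encoded as
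\[
 \Zb=\begin{bmatrix}
 \Xb&\zero&\cdots&\zero\\
 \yb&0&\cdots&0\\
 \zero&\wb_0&\cdots&\wb_t\\
 \zero&1&\cdots&1\\
 \zero&\eb_0&\cdots&\eb_t
 \end{bmatrix}.
\]
A linear self-attention layer maps $\Zb$ to $\Zb+\Vb\Zb\Zb^\top\Wb\Zb$. The
square matrices $\Vb,\Wb$ have blocks $\Vb_{ij},\Wb_{ij}$, with block sizes
$(d,1,d,1,T)$. The prediction $\TF(\wb_0,\dots,\wb_t)\in\R^d$ is the third block
of the last output column. The CoT iterates are defined by
$\wb_{t+1}=\TF(\wb_0,\dots,\wb_t)$.

\subsection{Two-Stage Training}
\noindent\textbf{Stage 1.}
The teacher starts at $\wb_0^{\rm GD}=\zero$ and iterates
$\wb_{t+1}^{\rm GD}=\wb_t^{\rm GD}-\eta\Sb(\wb_t^{\rm GD}-\wstar)$. For training
times $0\le\tau\le\tau_1$, the pair $(\Vb,\Wb)$ follows the gradient flow of
\[
 \cL_{\rm GD}=\frac1{2T}\sum_{t=0}^{T-1}
 \E\bigl\|\TF(\wb_0^{\rm GD},\dots,\wb_t^{\rm GD})-\wb_{t+1}^{\rm GD}\bigr\|^2.
\]

\noindent\textbf{Stage 2.}
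For $\tau\ge\tau_1$ the teacher is removed. The model generates its own iterates,
and $(\Vb,\Wb)$ follows the gradient flow of
\[
 \cL=\frac1{2T}\sum_{t=1}^{T}\E\|\wb_t-\wstar\|^2.
\]

\section{Main Result}
In this section, we state the theorem and compare it with the original. The
benchmark is the time-varying Heavy-Ball method
\begin{equation}\label{eq:hb}
 \wb_{t+1}^{\rm HB}=\wb_t^{\rm HB}-\alpha_t\Sb(\wb_t^{\rm HB}-\wstar)
 +\beta_t(\wb_t^{\rm HB}-\wb_{t-1}^{\rm HB}),
 \qquad \wb_0^{\rm HB}=\zero,\quad\beta_0=0,
\end{equation}
with deterministic coefficients chosen to minimize
$\sum_{t=1}^T\E\|\wb_t^{\rm HB}-\wstar\|^2$. The two assumptions are those of
\citet{cai2026}.

\begin{assumption}\label{ass:init}
At time zero, $\Vb_{33}=u_0\Ib_d$ and $\Wb_{24}=\sigma$ for constants $u_0>0$ and
$\sigma<0$, and every other block is zero. The block $\Wb_{33}$ is frozen at
zero.
\end{assumption}

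\begin{assumption}\label{ass:scaling}
The horizon is $T=\Theta((\log d)^{1/4})$, the teacher's step size $\eta$ lies in
$[0.4,0.9]$, and the ratio $r:=d/n$ satisfies $r=\Theta(1)$ and $r\le0.1$.
\end{assumption}

Let $\cM$ be the linear space of pairs $(\Vb,\Wb)$ in which
$\Vb_{31},\Vb_{33},\Wb_{13}$ are multiples of $\Ib_d$, the blocks $\Wb_{ij}$ with
$i\in\{2,4,5\}$ and $j\in\{4,5\}$ are arbitrary, and all other blocks vanish.
Training never leaves $\cM$ (Lemma~\ref{lem:flow}), and we put
$\cL^*=\inf_{\cM}\cL$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:init} and~\ref{ass:scaling}, there is a constant $C$
such that the following statements hold for all sufficiently large $d$ and all
$0<\epsilon<1$.
\begin{itemize}[leftmargin=*,nosep]
\item In Stage 1, $\cL_{\rm GD}(\tau)\le d^{-1/4}$ whenever $\tau\ge CT\log d$.
\item Let Stage 2 begin at any time $\tau_1$ with
$\cL_{\rm GD}(\tau_1)\le d^{-1/4}$. Then $\cL(\tau)-\cL^*\le\epsilon$ whenever
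$\tau-\tau_1\ge CT\log(d/\epsilon)$.
\item At every time in Stage 2 with $\cL(\tau)-\cL^*\le\epsilon$, and for every
$0\le t<T$,
\begin{equation}\label{eq:ratio}
 \frac15e^{-7r^2t}\le
 \frac{\E\|\wb_{t+1}(\tau)-\wb_t^{\rm HB}\|^2}{\E\|\wb_t^{\rm HB}-\wstar\|^2}
 \le3e^{-r^2t/2}.
\end{equation}
In particular, if $r^2T\ge4\log(3/\epsilon)$, then the ratio is at most
$\epsilon$ for all $T/2\le t<T$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} contains the main theorem of \citet{cai2026}. That theorem
allows time $d^{o(1)}+O(T\log d)$ for Stage 1 and
$O(d^{1/\alpha+o(1)}\epsilon^{-1/\alpha})$ for Stage 2, for some constant
$\alpha>0$. Our times are within these bounds for every $\alpha>0$. The quantity
written $\min\cL$ there is computed in their Appendix~D as the minimum over
$\cM$, so it is our $\cL^*$. Neither proof makes a comparison with parameters
outside $\cM$.

For the last conclusion, \citet{cai2026} assume
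$d=\Omega(\exp(\log^4(1/\epsilon)))$, and their Appendix~B fixes the constant in
$T$ by the standing condition $r^2T\ge1024(\log d)^{1/4}$. For large $d$ these two
conditions imply $r^2T\ge4\log(3/\epsilon)$, even with $5$ in place of $1024$. If
the constant in $T$ is left arbitrary, it is enough that
$\log d\ge C\log^4(3/\epsilon)$. Our lower bound shows that some such link between
the constants is necessary. Indeed, for $T=\lceil(\log d)^{1/4}\rceil$ and
$\epsilon=\exp(-(\log d)^{1/4})$, the ratio is at least $\epsilon^{0.07}/5$, which
exceeds $\epsilon$ for large $d$.

\section{Proof sketch}
In this section, we state the eight lemmas and explain how they fit together.
Their complete proofs are in Appendices~\ref{app:stage1}--\ref{app:support}.

Throughout, $d$ is large. The positive constants $c,C$ may change from line to
line and depend only on the constants in the two assumptions. All asymptotic
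bounds are uniform in $t$ and in training time. We often use that
$e^{O(T^2)}=d^{o(1)}$. The Euclidean or Frobenius norm of a parameter is written
$|\cdot|$.

We first choose coordinates $(v,w,u,\bxi,\bzeta)$ on $\cM$:
\[
 \Vb_{31}=-v\Ib_d,\quad \Wb_{13}=w\Ib_d,\quad \Vb_{33}=u\Ib_d,\quad
 \bxi=-(\Wb_{24},\Wb_{25})^\top,\quad
 \bzeta=\begin{pmatrix}\Wb_{44}&\Wb_{45}\\ \Wb_{54}&\Wb_{55}\end{pmatrix}.
\]
With $\bar\eb_t=(1,\eb_t^\top)^\top$, put
\[
 g_t=\bxi^\top\bar\eb_t,\qquad h_{jt}=\bar\eb_j^\top\bzeta\,\bar\eb_t,\qquad
 a=vg_0,\qquad b=vw.
\]
The entry $(\Wb_{55})_{jt}$ enters only $h_{jt}$, and does so with coefficient
one. Suppose that the history consists of the vectors $f_j(\Sb)\wstar$, for
polynomials $f_0=0,f_1,\dots,f_t$ in a variable $\lambda$. Multiplying out the
blocks shows that the prediction is $f(\Sb)\wstar$, where
\begin{equation}\label{eq:update}
 f=(1-b\lambda)f_t+vg_t\lambda+u\sum_{j=1}^th_{jt}f_j.
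\end{equation}
Thus $a$ is the first step size and $b$ is the step size of all later steps.

In each stage, let $\ell$ be $T/d$ times the loss, and let $s$ be the time since
the stage began, divided by $T$. A dot denotes the derivative in $s$.

\begin{lemma}\label{lem:flow}
Both flows exist for all time and stay in $\cM$. They satisfy
$(\dot v,\dot w,\dot u)=-\nabla_{v,w,u}\ell$ and
$(\dot\bxi,\dot\bzeta)=-d\,\nabla_{\bxi,\bzeta}\ell$, so that
\begin{equation}\label{eq:D}
 D:=-\dot\ell=|\nabla_{v,w,u}\ell|^2+d\,|\nabla_{\bxi,\bzeta}\ell|^2
 =\dot v^2+\dot w^2+\dot u^2+(|\dot\bxi|^2+|\dot\bzeta|^2)/d.
\end{equation}
Throughout both stages,
\begin{equation}\label{eq:conserved}
 v^2-w^2=(|\bxi|^2-\sigma^2)/d,\qquad u^2=u_0^2+|\bzeta|^2/d,
\end{equation}
and consequently
\begin{equation}\label{eq:vw}
 u\ge u_0,\qquad w^2-\sigma^2/d\le|b|\le v^2+\sigma^2/d.
\end{equation}
\end{lemma}

Lemma~\ref{lem:flow} shows that the positional parameters $\bxi,\bzeta$ learn $d$
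times faster than the three scalars. This factor will absorb every condition
number of size $d^{o(1)}$.

Both losses are sums of squared norms for the inner product
\[
 \ip fg=\frac1d\E\tr\bigl(f(\Sb)g(\Sb)\bigr),
 \qquad\text{since}\qquad \E\|f(\Sb)\wstar\|^2=d\,\|f\|^2.
\]
For tuples of polynomials we add the inner products of the components. Let $P_t$
be the orthogonal projection onto
$\cP_t=\operatorname{span}\{\lambda,\dots,\lambda^t\}$, where $\cP_0=\{0\}$. For
$0\le t<T$, define
\[
 q_t=(-1)^t(\lambda^{t+1}-P_t\lambda^{t+1}),\qquad
 \omega_t=\|q_t\|^2,\qquad \gamma_t=\ip1{q_t}/\omega_t.
\]
Let $\mu$ be the Marchenko--Pastur law with ratio $r$ \citep{marchenko1967}. It is
supported on $[(1-\sqrt r)^2,(1+\sqrt r)^2]\subset[0.45,1.75]$ and satisfies
$\int\lambda^{-1}\dd\mu=1/(1-r)$. Write $\|f\|_1$ for the sum of the absolute
values of the coefficients of $f$, and put $S_t=1+r+\dots+r^t$.

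\begin{lemma}\label{lem:spectral}
The inner product has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,nosep]
\item If $\deg f\le T$, then $\|f\|^2=(1+O(d^{-1/2}))\int f^2\dd\mu$ and
$e^{-CT}\|f\|_1\le\|f\|\le e^{CT}\|f\|_1$.
\item For $0\le t<T$,
\[
 \|1-P_t1\|^2=(1+o(1))\frac{r^t}{S_t},\qquad
 \omega_t=(1+o(1))\frac{r^tS_{t+1}}{S_t},\qquad
 \gamma_t=\frac1{S_{t+1}}+o(1).
\]
\item Let $t\le T$. For $1\le j\le t$, let $f_j\in\cP_j$ have norm $O(1)$ and a
coefficient of $\lambda^j$ of absolute value at least $e^{-O(T)}$. Then every
$f\in\cP_t$ has a unique expansion $f=\sum_j\theta_jf_j$, and
$|\theta|\le d^{o(1)}\|f\|$.
\end{enumerate}
\end{lemma}

We now treat the two stages in turn.

\noindent\textbf{Stage 1.}
From here on, $f_t=1-(1-\eta\lambda)^t$ denotes the polynomial of the teacher's
$t$-th iterate. By \eqref{eq:update}, the error in predicting $f_1$ is
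$(a-\eta)\lambda$. For $1\le t<T$, the error in predicting
$f_{t+1}=(1-\eta\lambda)f_t+\eta\lambda$ is $(b-\eta)\eta^tq_t+\rho_t$, where
\begin{equation}\label{eq:rho1}
 \rho_t=(\eta-b)P_t(\lambda f_t)+(vg_t-\eta)\lambda+u\sum_{j=1}^th_{jt}f_j
 \in\cP_t.
\end{equation}
Since $q_t$ is orthogonal to $\cP_t$, we get
\begin{equation}\label{eq:loss1}
 \ell=\frac{\omega_0}2(a-\eta)^2+\frac\kappa2(b-\eta)^2+\frac12\|\rho\|^2,
 \qquad \kappa=\sum_{t=1}^{T-1}\omega_t\eta^{2t}=\Theta(1).
\end{equation}
A PL inequality for this loss is immediate once $v$ is bounded away from zero.
The difficulty is that $v$ starts at zero. We show that the loss quickly falls
below every value it can take at $v=0$, after which $w$ grows exponentially and
carries $v$ with it.

\begin{lemma}\label{lem:stage1}
In Stage 1 there is a time $s_0=O(\log d)$ such that
$\ell(s)\le Ce^{-c(s-s_0)}$ for all $s\ge s_0$. Moreover,
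$|\bxi|^2+|\bzeta|^2\le g_0^2/2+d^{1/2+o(1)}$ at all times.
\end{lemma}

The second bound in Lemma~\ref{lem:stage1} ensures that the model still follows
gradient descent when it is fed its own outputs.

\begin{lemma}\label{lem:handoff}
If $\cL_{\rm GD}(\tau_1)\le d^{-1/4}$, then Stage 2 starts with
\[
 b=\eta+o(1),\qquad |v|,|w|\le1,\qquad |\bxi|^2\le d^{1/2+o(1)},\qquad
 \ell\le0.4.
\]
\end{lemma}

\noindent\textbf{Stage 2.}
We assume from now on that $\cL_{\rm GD}(\tau_1)\le d^{-1/4}$. By
\eqref{eq:update}, the CoT iterates are $\wb_t=p_t(\Sb)\wstar$ with
$p_t\in\cP_t$, and the coefficient of $\lambda^{t+1}$ in $p_{t+1}$ is $a(-b)^t$.
We may therefore define the Stage 2 remainders $\rho_t\in\cP_t$ by
\begin{equation}\label{eq:rho2}
 p_{t+1}=P_t1+ab^tq_t+\rho_t,\qquad 0\le t<T.
\end{equation}
Since $P_{t+1}1=P_t1+\gamma_tq_t$, Pythagoras' theorem gives, everywhere on $\cM$,
\begin{equation}\label{eq:loss2}
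 \ell=\frac12\sum_{t=1}^T\|1-P_t1\|^2+F(a,b)+\frac12\|\rho\|^2,\qquad
 F(a,b):=\frac12\sum_{t=0}^{T-1}\omega_t(ab^t-\gamma_t)^2.
\end{equation}
The first term is a constant. The function $F$ measures how well the geometric
sequence $ab^t$ fits $\gamma_t$. In the variables $(a,ab)$, its first two summands
form a positive definite quadratic, and the remaining weights decay too fast to
destroy convexity. This is the idea behind the next lemma, in which
$F^*=\inf_{\R^2}F$ and $\cK=\{F\le r/4\}$.

\begin{lemma}\label{lem:landscape}
The function $F$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,nosep]
\item If $0.395\le b\le0.95$, then $\min_aF(a,b)\le0.24r$.
\item On $\cK$ we have $1/2\le a\le3/2$, $0.1\le b\le3$ and
$F-F^*\le C|\nabla F|^2$.
\item If $F(a,b)\le F^*+d^{-1/2}$, then $(a,b)\in\cK$ and $r^2/4\le1-b\le3r^2$.
\end{enumerate}
\end{lemma}

To use Lemma~\ref{lem:landscape}, we relate the derivatives of \eqref{eq:loss2} to
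the gradient in the original parameters.

\begin{lemma}\label{lem:lift}
At any time in Stage 2 at which $a,b\in[0.1,3]$,
\[
 \|\rho\|^2\le d^{-1+o(1)}D,\qquad
 (\partial_aF)^2\le\bigl(C|\bxi|^2/d+d^{-1+o(1)}\bigr)D,\qquad
 (\partial_bF)^2\le CD.
\]
\end{lemma}

By the first two bounds, $\rho$ and $a$ relax before $b$ has time to move.
Lemma~\ref{lem:landscape}(i) then places the trajectory in $\cK$, where the PL
inequality takes over.

\begin{lemma}\label{lem:stage2}
In Stage 2, the excess loss $\cE:=F-F^*+\frac12\|\rho\|^2$ satisfies
$\cE(s)\le Ce^{-cs}$.
\end{lemma}

It remains to compare the iterates with Heavy-Ball. The following fact is
classical; see \citet{fischer1996} and \citet[Theorem~3.1]{pedregosa2020}.

\begin{lemma}\label{lem:hb}
The optimal Heavy-Ball iterates are $\wb_t^{\rm HB}=(P_t1)(\Sb)\wstar$ for
$0\le t\le T$.
\end{lemma}

By \eqref{eq:rho2} and Lemma~\ref{lem:hb}, the difference
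$\wb_{t+1}-\wb_t^{\rm HB}$ corresponds to the polynomial $ab^tq_t+\rho_t$. Near
the optimum $\rho_t$ is negligible, so the ratio in \eqref{eq:ratio} is of order
$b^{2t}$, and Lemma~\ref{lem:landscape}(iii) bounds it from both sides.
Appendix~\ref{app:hb} gives the constants and completes the proof of
Theorem~\ref{thm:main}.

\section{Conclusion}
We have given a short proof that two-stage training leads a linear transformer
with CoT to the Heavy-Ball method. The fast positional parameters optimize every
coefficient of each iterate except the leading one. The leading coefficients
solve a two-variable problem that is strongly convex in suitable coordinates, and
at its solution they decay geometrically. What is left of the $(t+1)$-th iterate
is the $t$-th Heavy-Ball iterate.

Our convexity estimate uses that $d/n$ is small. It does not cover the ratio
$d/n=1/2$ used in the experiments of \citet{cai2026}, and extending the theorem to
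that range would be interesting. We also do not know whether parameters outside
$\cM$ can achieve a loss below $\cL^*$.

\appendix

\section{Related Works}\label{app:related}

\noindent\textbf{The original proof.}
The model and the theorem are due to \citet{cai2026}, and so are several ideas
that we reuse and reprove. These are the invariant subspace and its conserved
quantities, the polynomial description of the iterates, the orthogonal
decompositions of the two losses, and the comparison with the Marchenko--Pastur
law. We also follow them in using an early drop of the loss to fix the sign of
$v$, in summing a geometric series to bound the loss at the handoff, in lifting
variations to the original parameters, and in isolating a short initial phase of
Stage 2. The new steps are the convexity and test-point arguments in
Lemma~\ref{lem:landscape}, the bound \eqref{eq:euler} and its uses, the single
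growth inequality \eqref{eq:growth}, and the bound on $v$ that gives exponential
convergence in Lemma~\ref{lem:stage2}.

\noindent\textbf{Transformers and accelerated methods.}
\citet{takanami2026} study how the error of CoT weight prediction depends on the
reasoning depth when $n$ is proportional to $d$. \citet{chen2026} obtain momentum
in looped transformers by adding connections between loops, and analyze the
resulting gradient flow. Both works concern models different from the one studied
here. \citet{pedregosa2020,scieur2020} derive average-case optimal momentum
methods from orthogonal polynomials, building on the theory presented by
\citet{fischer1996}.

\noindent\textbf{Tools for gradient flows.}
Conservation laws such as \eqref{eq:conserved} are standard for homogeneous models
\citep{du2018}. Keeping a linear network nondegenerate by means of a low enough
loss is the deficiency-margin argument of \citet{arora2019}. \citet{marion2023}
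prove convergence of neural networks through a separation of time scales. The PL
inequality goes back to \citet{polyak1963} and \L ojasiewicz. Our bound on $v$ in
Stage 2 is a logarithmic version of the associated bound on path length; see
\citet{gupta2021}. Finally, $(a,m)\mapsto a(m/a)^t$ is the perspective of a power
function, a standard object of convex analysis \citep{boyd2004}.

\section{Proof of Stage 1 convergence}\label{app:stage1}

\subsection{Proof of Lemma~\ref{lem:flow}}
Each loss is a nonnegative polynomial in the parameters. By Cauchy--Schwarz, the
squared distance traveled in time $\tau$ is at most $\tau$ times the initial loss.
Hence both flows exist and are unique for all time.

For an orthogonal matrix $\Ub$, conjugate $\Vb$ and $\Wb$ by
$\diag(\Ub,1,\Ub,1,\Ib_T)$. This isometry fixes the initialization and preserves
the constraint $\Wb_{33}=\zero$. It also preserves both losses, because replacing
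$(\xb_i,\wstar)$ by $(\Ub\xb_i,\Ub\wstar)$ does not change the law of the data. By
uniqueness, it fixes the whole trajectory. So the blocks with both indices in
$\{1,3\}$ commute with every $\Ub$ and are scalar. Taking $\Ub=-\Ib_d$ shows that
the blocks with exactly one index in $\{1,3\}$ vanish. The losses do not depend on
$\Vb_{ij}$ for $i\ne3$ or on $\Wb_{ij}$ for $j\le2$, so these blocks stay zero.
Thus the trajectory lies in $\cM$ and is the gradient flow of the restricted loss.
Since $|\Ib_d|^2=d$, this gives the stated equations and \eqref{eq:D}.

By \eqref{eq:update}, $\ell$ depends only on the products $vw$, $v\bxi$ and
$u\bzeta$. Hence
$v\,\partial_v\ell=w\,\partial_w\ell+\bxi\cdot\nabla_{\bxi}\ell$ and
$u\,\partial_u\ell=\bzeta\cdot\nabla_{\bzeta}\ell$. So $v^2-w^2-|\bxi|^2/d$ and
$u^2-|\bzeta|^2/d$ are constant, which is \eqref{eq:conserved}. Continuity gives
$u\ge u_0$. The rest of \eqref{eq:vw} holds because $w^2\le v^2+\sigma^2/d$ and
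$|b|$ lies between $v^2$ and $w^2$. \qed

\subsection{Proof of Lemma~\ref{lem:stage1}}
We have $|1-\eta\lambda|\le0.82$ on the support of $\mu$. By
Lemma~\ref{lem:spectral}(i), $\|f_t\|$ and $\|\lambda f_t\|$ are bounded for
$t<T$, and
\[
 \ell(0)=\frac12\sum_{t=0}^{T-1}\|\eta\lambda(1-\eta\lambda)^t\|^2\le C.
\]
Since $\ell$ decreases, \eqref{eq:loss1} and \eqref{eq:vw} show that $a$, $b$, $w$
and $\|\rho\|$ are $O(1)$ at all times. Differentiating \eqref{eq:loss1} gives
\begin{equation}\label{eq:velocity}
\begin{aligned}
 \dot v&=\omega_0g_0(\eta-a)+\kappa w(\eta-b)
   +O\bigl(\sqrt T(1+|\bxi|)\|\rho\|\bigr),\\
 \dot w&=v\bigl[\kappa(\eta-b)+O(\sqrt T\|\rho\|)\bigr],\qquad
 |\dot\bxi|\le Cd\sqrt T|v|.
\end{aligned}
\end{equation}
The derivative of $\ell$ in $(\Wb_{55})_{jt}$ is $u\ip{\rho_t}{f_j}$ for
$1\le j\le t$. Expanding $\rho_t=\sum_j\theta_jf_j$ by
Lemma~\ref{lem:spectral}(iii), we find
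$\|\rho_t\|^2=\sum_j\theta_j\ip{\rho_t}{f_j}
\le d^{o(1)}\|\rho_t\|\,|\nabla_{\bzeta}\ell|$. Together with \eqref{eq:D},
$\int_0^\infty D\le C$ and Cauchy--Schwarz, this yields
\begin{equation}\label{eq:fast}
 \|\rho\|^2\le d^{-1+o(1)}D,\qquad
 \int_0^\infty\|\rho\|^2\le d^{-1+o(1)},\qquad
 \int_0^s\|\rho\|\le d^{-1/2+o(1)}\sqrt s.
\end{equation}
Put $\delta=1/(T\sqrt d)$ and $H=\log^2d$.

\medskip\noindent\textbf{(i) The layers stay balanced.}
Write $\bxi=\frac12g_0\bar\eb_0+\bxi^\perp$, where $\bxi^\perp$ is orthogonal to
$\bar\eb_0$. Then $|\bxi|^2=g_0^2/2+|\bxi^\perp|^2$, and
$vg_t=a/2+v\,\bar\eb_t^\top\bxi^\perp$ for $t\ge1$. Regard $\ell$ as a function of
$(\bxi^\perp,\bzeta)$ with $v,w,u,g_0$ fixed. Then $a$ and $b$ are constant, and by
\eqref{eq:rho1}, $\rho-\rho^\circ$ is linear in $(\bxi^\perp,\bzeta)$, where
$\rho_t^\circ=(\eta-b)P_t(\lambda f_t)+(a/2-\eta)\lambda$. Euler's identity and
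$\|\rho^\circ\|\le C\sqrt T$ give
\begin{equation}\label{eq:euler}
 \frac12\frac{\mathrm d}{\mathrm ds}\bigl(|\bxi^\perp|^2+|\bzeta|^2\bigr)
 =-d\,\ip\rho{\rho-\rho^\circ}\le Cd\sqrt T\|\rho\|.
\end{equation}
By \eqref{eq:fast}, we get $|\bxi^\perp|^2+|\bzeta|^2\le d^{1/2+o(1)}$ on $[0,H]$.
This is the second claim of the lemma on that interval. If $v^2\ge d^{-1/2}$, then
$g_0^2=a^2/v^2\le C\sqrt d$, and \eqref{eq:conserved} gives $v^2\le w^2+o(1)$. The
same bound is trivial if $v^2<d^{-1/2}$. Therefore
\begin{equation}\label{eq:balance}
 |v|\le|w|+o(1)\le C\qquad\text{on }[0,H].
\end{equation}

\medskip\noindent\textbf{(ii) The parameter $v$ becomes positive and stays
positive.}
As long as $s\le2\delta$ and $|\bxi-\bxi(0)|\le1$, integrating \eqref{eq:velocity}
gives, in turn,
\[
 |v|\le C\sqrt T\delta,\qquad |w|\le CT\delta^2\le C/d,\qquad
 |\bxi-\bxi(0)|\le CdT\delta^2=C/T.
\]
As $C/T=o(1)$, these bounds hold on all of $[0,2\delta]$. On this interval
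$g_0=|\sigma|+o(1)$ and $a=o(1)$, so $\dot v\ge c-C\sqrt T\|\rho\|$. By
\eqref{eq:fast}, the last term has integral at most $d^{-3/4+o(1)}=o(\delta)$.
Hence $v\ge c\delta$ on $[\delta,2\delta]$.

Now expand the squares in \eqref{eq:loss1} to obtain
\[
 \ell=\ell_\circ-vN+\tfrac12\|\rho\|^2,\qquad
 \ell_\circ=\tfrac12(\omega_0+\kappa)\eta^2,\qquad
 N=\omega_0g_0(\eta-a/2)+\kappa w(\eta-b/2).
\]
On $[\delta,2\delta]$ we have $vN\ge2c_1\delta$ for a constant $c_1>0$. There, by
\eqref{eq:fast}, the function $G=\ell-\ell_\circ+2c_1\delta$ satisfies
$G\le\frac12\|\rho\|^2\le-d^{-1+o(1)}\dot G$. Gr\"onwall's inequality gives
$G(2\delta)\le C\exp(-d^{1/2-o(1)})\le c_1\delta$. Since $\ell$ decreases, for all
$s\ge2\delta$ we have
\[
 c_1\delta\le\ell_\circ-\ell\le vN\le C|v|\,(1+\sqrt d\,|v|),
\]
where the last step uses $|\bxi|^2\le\sigma^2+dv^2$. As $\delta\le d^{-1/2}$, this
forces $|v|\ge c\delta$. By continuity, $v\ge c\delta$ for all $s\ge\delta$.

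\medskip\noindent\textbf{(iii) The parameter $w$ grows and does not return.}
Consider any $s\in[\delta,H]$ at which $w\le1/2$. Since $v>0$, \eqref{eq:balance}
gives $b\le1/4+o(1)$, so $\eta-b\ge0.1$. By \eqref{eq:velocity}, the AM--GM
inequality and $v\le C$,
\begin{equation}\label{eq:growth}
 \dot w\ge v\bigl(2c-C\sqrt T\|\rho\|\bigr)\ge cv-CT\|\rho\|^2.
\end{equation}
By \eqref{eq:fast}, the last term has total integral at most $d^{-1+o(1)}$. Let
$J(s)=\int_\delta^sv$. Until $w$ reaches $1/2$ or $s$ reaches $H$, we thus have
$w\ge cJ-d^{-1+o(1)}$, and in particular $J\le C$. Also $v\ge w-|\sigma|/\sqrt d$
by \eqref{eq:conserved}. Hence, during this period,
\[
 \dot J=v\ge\max\bigl\{c\delta,\ cJ-C/\sqrt d\bigr\}.
\]
By the first entry of the maximum, $cJ\ge2C/\sqrt d$ after time $O(T)$. From then
on $\dot J\ge cJ/2$, which is compatible with $J\le C$ only for a further time
$O(\log d)$. So $w$ reaches $1/2$ at a time $s_0=O(\log d)$. Applying
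\eqref{eq:growth} to each later excursion below $1/2$ shows that $w\ge1/2-o(1)$ on
$[s_0,H]$. Therefore $v\ge0.4$ on $[s_0,H]$.

\medskip\noindent\textbf{(iv) The loss decays exponentially.}
Suppose that $v\ge0.4$. The entry $(\Wb_{25})_0$ affects only $g_0$, and the
derivative of $\ell$ in it is $-\omega_0v(a-\eta)$. Hence $(a-\eta)^2\le CD$. By
\eqref{eq:velocity} and \eqref{eq:fast}, also
$(b-\eta)^2+\|\rho\|^2\le C(\dot w^2+T\|\rho\|^2)\le CD$. Thus $\ell\le CD$, and
$\ell(s)\le Ce^{-c(s-s_0)}$ on $[s_0,H]$.

For $s\ge H$ we now have $\ell=o(1)$, so $b=\eta+o(1)$, and \eqref{eq:vw} gives
$v\ge0.4$ again. The exponential bound therefore holds for all $s\ge s_0$. It
implies $\int_H^\infty\|\rho\|\le\int_H^\infty\sqrt{2\ell}\le1/d$, so
\eqref{eq:euler} extends the second claim to all times. \qed

\section{Handoff from Stage 1 to Stage 2}\label{app:handoff}

\begin{proof}[Proof of Lemma~\ref{lem:handoff}]
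By \eqref{eq:loss1}, the quantities $|a-\eta|$, $|b-\eta|$ and $\|\rho\|$ are at
most $d^{-5/8+o(1)}$ at the end of Stage 1. Then \eqref{eq:vw} gives
$g_0=a/v=O(1)$, and Lemma~\ref{lem:stage1} gives
$|\bxi|^2+|\bzeta|^2\le d^{1/2+o(1)}$. By \eqref{eq:conserved}, $u=O(1)$ and
$v^2-w^2=o(1)$. So $v^2$ and $w^2$ both equal $\eta+o(1)<1$.

It remains to bound the Stage 2 loss. By \eqref{eq:rho1} and $f_1=\eta\lambda$,
the polynomial
\[
 (vg_t+\eta uh_{1t}-\eta)\lambda+\sum_{j=2}^tuh_{jt}f_j
\]
has norm at most $d^{-5/8+o(1)}$. By Lemma~\ref{lem:spectral}(iii), the same bound
holds for each displayed coefficient. The model's own iterates satisfy
$p_1=a\lambda$ and
\[
 p_{t+1}=(1-b\lambda)p_t+(vg_t+auh_{1t})\lambda+\sum_{j=2}^tuh_{jt}p_j.
\]
Since $|(a-\eta)uh_{1t}|\le d^{-3/8+o(1)}$, every coefficient of this recursion is
within $d^{-1/3}$ of its counterpart in $f_{t+1}=(1-\eta\lambda)f_t+\eta\lambda$.
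By induction, $\|p_t\|_1\le3^t$ and
$\|p_{t+1}-f_{t+1}\|_1\le2\|p_t-f_t\|_1+3^{t+1}d^{-1/3}$.
Lemma~\ref{lem:spectral}(i) now gives $\|p_t-f_t\|\le d^{-1/3+o(1)}$, and then
\begin{align*}
 \sum_{t=1}^T\|p_t-1\|^2
 &\le\int\sum_{t\ge1}(1-\eta\lambda)^{2t}\dd\mu+o(1)
 =\int\Bigl(\frac1{2\eta\lambda}+\frac1{4-2\eta\lambda}-1\Bigr)\dd\mu+o(1)\\
 &\le\frac1{1.8\eta}+\frac1{4-3.5\eta}-1+o(1).
\end{align*}
Apart from the $o(1)$, the last expression is convex in $\eta$, and it is below
$0.795$ at both $\eta=0.4$ and $\eta=0.9$. Hence Stage 2 starts with
$2\ell\le0.8$.
\end{proof}

\section{Proof of Stage 2 convergence}\label{app:stage2}

\subsection{Proof of Lemma~\ref{lem:landscape}}
Since $c\le r\le0.1$, Lemma~\ref{lem:spectral}(ii) gives, for large $d$,
\begin{equation}\label{eq:numbers}
 0.99r^t\le\omega_t\le1.11r^t,\qquad
 0.89\le0.98\gamma_0\le\gamma_t\le\gamma_0\le1,\qquad
 \omega_t\gamma_t^2\le r^t.
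\end{equation}

\noindent\textbf{(i)}
Take $a=\gamma_0$. For $t\ge1$ we have $\gamma_tb^t\le\gamma_0b^t\le\gamma_t$, so
\[
 2F(\gamma_0,b)\le\sum_{t\ge1}r^t(1-b^t)^2\le0.605^2\,r+\frac{r^2}{1-r}\le0.48r.
\]

\noindent\textbf{(ii)}
On $\cK$, the first two summands of $F$ give $|a-\gamma_0|\le0.23$ and
$|ab-\gamma_1|\le0.72$. Hence $a\in[0.66,1.23]$ and $ab\in[0.17,1.72]$, which
implies the stated ranges. So $\cK$ is compact, and by (i) it contains a global
minimizer.

We claim that $F$ is strongly convex as a function of $(a,m)$, where $m=ab$, on
the convex set $\{a\ge1/2,\ m\ge0\}$. Put $x_t=ab^t=a(m/a)^t$, and let primes
denote derivatives along a line with direction $(a',m')$. Then $x_0'=a'$,
$x_1'=m'$ and $x_t''=t(t-1)b^{t-2}(m'-ba')^2/a$. Therefore
\begin{align*}
 F''&=\sum_{t=0}^{T-1}\omega_t\bigl[(x_t')^2+(x_t-\gamma_t)x_t''\bigr]\\
 &\ge0.99\,(a'^2+rm'^2)
 +(m'-ba')^2\sum_{t=2}^{T-1}\omega_t\,t(t-1)\,(b^t-2)b^{t-2},
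\end{align*}
where we used $\gamma_t/a\le2$. If $b^2\ge2$, the last sum is nonnegative. Suppose
that $b^2<2$. Then Cauchy--Schwarz gives $(m'-ba')^2\le(1.2/r)(a'^2+rm'^2)$.
Moreover $(2-b^t)b^{t-2}\le2$, as one sees by treating the cases $b\le1$ and
$1<b^t\le2$ separately. Since $\sum_{t\ge2}t(t-1)r^t=2r^2/(1-r)^3$, in both cases
\[
 F''\ge\Bigl(0.99-\frac{1.2}{r}\cdot1.11\cdot2\cdot\frac{2r^2}{(1-r)^3}\Bigr)
 (a'^2+rm'^2)\ge\frac14(a'^2+rm'^2).
\]
This proves the claim. It follows that $F-F^*\le(2/r)|\nabla_{a,m}F|^2$ on $\cK$.
The map $(a,m)\mapsto(a,b)$ has bounded derivative there, so
$|\nabla_{a,m}F|\le C|\nabla_{a,b}F|$.

\medskip\noindent\textbf{(iii)}
The point lies in $\cK$ by (i). Put $\bar\gamma_t=1/S_{t+1}$ and
\[
 \Delta=\bar\gamma_0-\bar\gamma_1=\frac{r^2}{S_1S_2}\in[0.8r^2,r^2].
\]
As a test point, take the geometric sequence whose first two terms are
$\bar\gamma_0$ and $\bar\gamma_1$. Both this sequence and $\bar\gamma_t$ are
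decreasing, with steps of size at most $\Delta$. So their $t$-th terms differ by
at most $(t-1)\Delta$ for $t\ge1$. Since $\gamma_t=\bar\gamma_t+o(1)$, we obtain
\[
 2F(a,b)\le2F^*+o(1)\le1.11\,\Delta^2\sum_{t\ge2}(t-1)^2r^t+o(1)
 \le0.17\,r\Delta^2,
\]
because the sum equals $r^2(1+r)/(1-r)^3$. By Cauchy--Schwarz and
\eqref{eq:numbers},
\[
 \bigl[(a-\gamma_0)-(ab-\gamma_1)\bigr]^2
 \le2F(a,b)\,(\omega_0^{-1}+\omega_1^{-1})\le0.19\,\Delta^2.
\]
As $\gamma_0-\gamma_1=\Delta+o(1)$, this gives $\Delta/2\le a(1-b)\le3\Delta/2$.
The result follows from $1/2\le a\le3/2$. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}
Since $p_1=vg_0\lambda$, the recursion \eqref{eq:update} can be written as
\begin{equation}\label{eq:theta}
 p_{t+1}-(1-b\lambda)p_t=\sum_{j=1}^t\theta_{jt}p_j,\qquad
 \theta_{jt}=uh_{jt}+\mathbf 1\{j=1\}\,g_t/g_0,\qquad 1\le t<T.
\end{equation}
We have $\|p_j\|\le2$ because $\ell\le0.4$, and the leading coefficient of $p_j$
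has absolute value at least $10^{-T}$. So Lemma~\ref{lem:spectral}(iii) applies to
$p_1,\dots,p_t$. With part (i) of that lemma, it gives $|\theta|\le d^{o(1)}$.

We show how to move the parameters so that $a$, $b$ and $\rho$ have any prescribed
velocities $a'$, $b'$ and $\rho'$, where $\rho_t'\in\cP_t$. In view of
\eqref{eq:rho2}, put $p_{t+1}'=(ab^t)'q_t+\rho_t'$. Define $\theta'$ by the
linearization of \eqref{eq:theta}:
\[
 \sum_{j=1}^t\theta_{jt}'p_j
 =p_{t+1}'-(1-b\lambda)p_t'+b'\lambda p_t-\sum_{j=1}^t\theta_{jt}p_j'.
\]
The right side lies in $\cP_t$, because its terms of degree $t+1$ cancel by the
product rule for $ab^t=b\cdot ab^{t-1}$. By Lemma~\ref{lem:spectral}, $\theta'$
exists and $|\theta'|\le d^{o(1)}(|a'|+|b'|+\|\rho'\|)$. Now take
\[
 \bxi'=(a'/a)\,\bxi,\qquad w'=b'/v,\qquad (\Wb_{55})_{jt}'=\theta_{jt}'/u,
\]
and keep all other parameters fixed. Scaling $\bxi$ does not change $g_t/g_0$, so
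$a,b,\theta$ have velocities $a',b',\theta'$. By induction in \eqref{eq:theta},
each $p_t$ has velocity $p_t'$, as required.

We compute the derivative of $\ell$ in this direction from \eqref{eq:loss2}, and
bound it by Cauchy--Schwarz and \eqref{eq:D}:
\[
 \bigl(a'\partial_aF+b'\partial_bF+\ip\rho{\rho'}\bigr)^2
 \le D\Bigl[\frac{b'^2}{v^2}+\frac{a'^2|\bxi|^2}{a^2d}
 +d^{-1+o(1)}\bigl(a'^2+b'^2+\|\rho'\|^2\bigr)\Bigr].
\]
Here $v^2\ge c$ by \eqref{eq:vw}. The choices $(a',b',\rho')=(0,0,\rho)$,
$(1,0,0)$ and $(0,1,0)$ give the three claims. \qed

\subsection{Proof of Lemma~\ref{lem:stage2}}
\noindent\textbf{(i) Entering $\cK$.}
Since $\ip1\lambda=\|1\|=1$, Lemma~\ref{lem:handoff} gives
$(a-1)^2\le\|p_1-1\|^2\le2\ell\le0.8$. So $a\in[0.1,1.9]$ at all times. By
\eqref{eq:D} and Cauchy--Schwarz,
\[
 (v-v(0))^2+(w-w(0))^2+|\bxi-\bxi(0)|^2/d\le s\int_0^sD\le s.
\]
For $s\le s_1:=d^{-1/4}$, Lemma~\ref{lem:handoff} therefore gives $|v|\le2$,
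$b=\eta+o(1)$ and $|\bxi|^2/d\le2(d^{-1/3}+s)$. The function $F$ is quadratic in
$a$ with second derivative at least $\omega_0$, so
$F-\min_aF\le(\partial_aF)^2$. By Lemmas~\ref{lem:landscape}(i)
and~\ref{lem:lift}, on $[0,s_1]$ we have
\[
 G:=F+\tfrac12\|\rho\|^2-0.24r\le(\partial_aF)^2+\|\rho\|^2\le C(d^{-1/3}+s)D.
\]
Since $\dot G=-D$ and $G(0)\le1$, Gr\"onwall's inequality gives
$G(s_1)\le(1+d^{1/12})^{-c}=o(1)$. As $G$ decreases, $(a,b)\in\cK$ for all
$s\ge s_1$.

\medskip\noindent\textbf{(ii) Convergence in $\cK$.}
For $s\ge s_1$ we have $v^2\ge c$ by \eqref{eq:vw}, and hence
$1+|\bxi|^2/d\le Cv^2$ by \eqref{eq:conserved}. Lemmas~\ref{lem:landscape}(ii)
and~\ref{lem:lift} then give
\[
 \cE\le Cv^2D.
\]
It remains to bound $v$. If $\cE$ reaches zero, the flow stops. Until then, the
last display and $\dot\cE=-D$ give
\[
 \Bigl|\frac{\mathrm d}{\mathrm ds}\log|v|\Bigr|\le\frac{\sqrt D}{|v|}
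 \le\frac{CD}{\sqrt\cE}=-2C\frac{\mathrm d}{\mathrm ds}\sqrt\cE.
\]
Since $\cE\le0.4$ and $|v(s_1)|\le2$, integration shows that $|v|\le C$. Thus
$\dot\cE\le-c\,\cE$ for $s\ge s_1$, which proves the lemma. \qed

\section{Comparison with the Heavy-Ball method}\label{app:hb}

\begin{proof}[Proof of Lemma~\ref{lem:hb}]
Put $R_t=1-P_t1$. Then $R_t(0)=1$, and $\ip{R_t}{\lambda f}=0$ whenever
$\deg f<t$. The form $\ip f{\lambda g}$ is an inner product on polynomials,
because the eigenvalues of $\Sb$ are positive and have a density. Hence $R_t$ has
degree exactly $t$, and the $R_t$ are the orthogonal polynomials of this form.
With the normalization $R_t(0)=1$, their three-term recurrence reads
\[
 R_{t+1}=(1+\beta_t-\alpha_t\lambda)R_t-\beta_tR_{t-1},\qquad\beta_0=0,
\]
for suitable real numbers $\alpha_t,\beta_t$. With these coefficients,
\eqref{eq:hb} produces the errors $\wstar-\wb_t^{\rm HB}=R_t(\Sb)\wstar$. For any
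coefficients, the $t$-th iterate is $f(\Sb)\wstar$ with $f\in\cP_t$, and $P_t1$ is
the unique minimizer of $\|1-f\|$ over $\cP_t$. So this choice minimizes all $T$
errors at once, and every optimal choice has the same iterates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first conclusion follows from Lemma~\ref{lem:stage1}, since
$\cL_{\rm GD}=(d/T)\ell$ and $\tau=Ts$.

By \eqref{eq:loss2}, $\cL-(d/T)\cE$ is constant on $\cM$. We have $\cE\ge0$ on
$\cM$, and $\cE\to0$ along the flow by Lemma~\ref{lem:stage2}. Hence
\[
 \cL-\cL^*=\frac dT\,\cE\le Cd\,e^{-c(\tau-\tau_1)/T},
\]
which gives the second conclusion.

Finally, suppose that $\cL-\cL^*\le1$, so that $\cE\le T/d$. Then
$\|\rho\|^2\le2T/d$, and Lemma~\ref{lem:landscape} gives $1/2\le a\le3/2$ and
$1-3r^2\le b\le1-r^2/4$. In particular $\omega_ta^2b^{2t}\ge d^{-o(1)}$. By
\eqref{eq:rho2} and Lemmas~\ref{lem:hb} and~\ref{lem:spectral}(ii),
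\[
 \frac{\E\|\wb_{t+1}-\wb_t^{\rm HB}\|^2}{\E\|\wb_t^{\rm HB}-\wstar\|^2}
 =\frac{\omega_ta^2b^{2t}+\|\rho_t\|^2}{\|1-P_t1\|^2}
 =(1+o(1))\,S_{t+1}a^2b^{2t}.
\]
Since $1/4\le S_{t+1}a^2\le5/2$ and $e^{-7r^2}\le b^2\le e^{-r^2/2}$, this proves
\eqref{eq:ratio}.
\end{proof}

\section{Supporting lemmas}\label{app:support}

It remains to prove Lemma~\ref{lem:spectral}. We write $\ip\cdot\cdot_\mu$ and
$\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and use two standard
facts.

The first is Wick's formula for real Wishart matrices \citep{redelmeier2011}. It
expresses $d^{-1}\E\tr\Sb^k$ as a sum of $(2k-1)!!$ terms of the form $r^in^{-j}$,
with integers $i,j\ge0$, in which the terms with $j=0$ add up to
$\int\lambda^k\dd\mu$. Hence
\begin{equation}\label{eq:moments}
 \Bigl|\frac1d\E\tr\Sb^k-\int\lambda^k\dd\mu\Bigr|\le\frac{(2k-1)!!}n.
\end{equation}
The second is that the polynomials
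\begin{equation}\label{eq:pi}
 \pi_0=1,\qquad\pi_1=1-\lambda,\qquad
 \pi_{t+1}=(1+r-\lambda)\pi_t-r\pi_{t-1}
\end{equation}
are orthogonal in $L^2(\mu)$, with $\|\pi_t\|_\mu^2=r^t$
\citep[Section~4]{kusalik2007}. In the notation of that paper,
$\pi_t(\lambda)=(-r)^t\Pi_t(\lambda/r)$ with parameter $1/r$. By induction in
\eqref{eq:pi}, we have $\pi_t(0)=1$ and $\|\pi_t\|_1\le3^t$, and the leading
coefficient of $\pi_t$ is $(-1)^t$.

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
(i) The coefficient of $\pi_t$ in the expansion of $f$ has absolute value at most
$r^{-t/2}\|f\|_\mu$. So $\|f\|_1\le e^{CT}\|f\|_\mu$. Conversely,
$\|f\|_\mu\le2^T\|f\|_1$ because $\mu$ is supported in $[0,2]$. Both claims now
follow from \eqref{eq:moments}, which gives
\[
 \bigl|\|f\|^2-\|f\|_\mu^2\bigr|\le\frac{(4T-1)!!}n\|f\|_1^2
 \le d^{-1+o(1)}\|f\|_\mu^2.
\]

(ii) Put $\bar R_t=S_t^{-1}\sum_{j=0}^tr^{t-j}\pi_j$ and
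$\bar q_t=\bar R_t-\pi_{t+1}$. Then $\bar R_t(0)=1$, and
$\ip{\bar R_t}f_\mu=f(0)\,r^t/S_t$ whenever $\deg f\le t$, as one checks on
$f=\pi_j$. So $\bar R_t$ and $\bar q_t$ are orthogonal to $\cP_t$ in $L^2(\mu)$.
They are therefore the elements of least $\mu$-norm in $1+\cP_t$ and in
$(-1)^t\lambda^{t+1}+\cP_t$, respectively. Moreover,
\[
 \|\bar R_t\|_\mu^2=\ip1{\bar q_t}_\mu=\frac{r^t}{S_t},\qquad
 \|\bar q_t\|_\mu^2=\frac{r^t}{S_t}+r^{t+1}=\frac{r^tS_{t+1}}{S_t}.
\]
The elements of least $\|\cdot\|$-norm in the same two affine spaces are $1-P_t1$
and $q_t$. By (i), the corresponding minimal values agree up to a factor
$1+O(d^{-1/2})$, which proves the first two formulas. Pythagoras' theorem then
gives $\|q_t-\bar q_t\|_\mu^2=\|q_t\|_\mu^2-\|\bar q_t\|_\mu^2=O(d^{-1/2})$.
Together with (i) and polarization, this yields
$\ip1{q_t}=r^t/S_t+O(d^{-1/4})$. Dividing by $\omega_t\ge d^{-o(1)}$ proves the
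third formula.

(iii) Let $M$ be the matrix of coefficients of $f_1,\dots,f_t$ in the basis
$\lambda,\dots,\lambda^t$. It is triangular, so $|\det M|\ge e^{-O(T^2)}$. By (i),
its operator norm is at most $e^{O(T)}$. Its least singular value is therefore at
least $|\det M|/\|M\|_{\rm op}^{t-1}\ge e^{-O(T^2)}$. Applying (i) once more gives
$|\theta|\le e^{O(T^2)}\|f\|_1\le d^{o(1)}\|f\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahn et~al.(2023)]{ahn2023}
K.~Ahn, X.~Cheng, H.~Daneshmand and S.~Sra (2023).
Transformers learn to implement preconditioned gradient descent for in-context
learning. \emph{NeurIPS}.

\bibitem[Arora et~al.(2019)]{arora2019}
S.~Arora, N.~Cohen, N.~Golowich and W.~Hu (2019).
A convergence analysis of gradient descent for deep linear neural networks.
\emph{ICLR}. arXiv:1810.02281.

\bibitem[Boyd and Vandenberghe(2004)]{boyd2004}
S.~Boyd and L.~Vandenberghe (2004).
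\emph{Convex Optimization}. Cambridge University Press.

\bibitem[Cai and Cao(2026)]{cai2026}
Y.~Cai and Y.~Cao (2026).
Transformers with CoT discover Heavy-Ball acceleration through training.
arXiv:2610.31089.

\bibitem[Chen et~al.(2026)]{chen2026}
X.~Chen, H.~Chen, Y.~Xia and Y.~Dong (2026).
Loop connections: Improving in-context learning with layer-wise memory.
arXiv:2612.48093.

\bibitem[Du et~al.(2018)]{du2018}
S.~S.~Du, W.~Hu and J.~D.~Lee (2018).
Algorithmic regularization in learning deep homogeneous models: Layers are
automatically balanced. \emph{NeurIPS}. arXiv:1806.00900.

\bibitem[Fischer(1996)]{fischer1996}
B.~Fischer (1996).
\emph{Polynomial Based Iteration Methods for Symmetric Linear Systems}.
Wiley--Teubner.

\bibitem[Gatmiry et~al.(2024)]{gatmiry2024}
K.~Gatmiry, N.~Saunshi, S.~J.~Reddi, S.~Jegelka and S.~Kumar (2024).
Can looped transformers learn to implement multi-step gradient descent for
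in-context learning? \emph{ICML}.

\bibitem[Gupta et~al.(2021)]{gupta2021}
C.~Gupta, S.~Balakrishnan and A.~Ramdas (2021).
Path length bounds for gradient descent and flow.
\emph{Journal of Machine Learning Research} 22. arXiv:1908.01089.

\bibitem[Huang et~al.(2025)]{huang2025}
J.~Huang, Z.~Wang and J.~D.~Lee (2025).
Transformers learn to implement multi-step gradient descent with chain of
thought. \emph{ICLR}.

\bibitem[Kusalik et~al.(2007)]{kusalik2007}
T.~Kusalik, J.~A.~Mingo and R.~Speicher (2007).
Orthogonal polynomials and fluctuations of random matrices.
\emph{Journal f\"ur die reine und angewandte Mathematik} 604.
arXiv:math/0503169.

\bibitem[Marchenko and Pastur(1967)]{marchenko1967}
V.~A.~Marchenko and L.~A.~Pastur (1967).
Distribution of eigenvalues for some sets of random matrices.
\emph{Matematicheskii Sbornik} 72.

\bibitem[Marion and Berthier(2023)]{marion2023}
P.~Marion and R.~Berthier (2023).
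Leveraging the two timescale regime to demonstrate convergence of neural
networks. \emph{NeurIPS}. arXiv:2304.09576.

\bibitem[Pedregosa and Scieur(2020)]{pedregosa2020}
F.~Pedregosa and D.~Scieur (2020).
Average-case acceleration through spectral density estimation.
\emph{ICML}. arXiv:2002.04756.

\bibitem[Polyak(1963)]{polyak1963}
B.~T.~Polyak (1963).
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics} 3.

\bibitem[Polyak(1964)]{polyak1964}
B.~T.~Polyak (1964).
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics} 4.

\bibitem[Redelmeier(2011)]{redelmeier2011}
C.~E.~I.~Redelmeier (2011).
Genus expansion for real Wishart matrices.
\emph{Journal of Theoretical Probability} 24. arXiv:0910.5541.

\bibitem[Scieur and Pedregosa(2020)]{scieur2020}
D.~Scieur and F.~Pedregosa (2020).
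Universal average-case optimality of Polyak momentum.
\emph{ICML}. arXiv:2002.04664.

\bibitem[Takanami and Pehlevan(2026)]{takanami2026}
K.~Takanami and C.~Pehlevan (2026).
An asymptotic theory of chain-of-thought in in-context learning.
arXiv:2606.03217.

\bibitem[von Oswald et~al.(2023)]{vonoswald2023}
J.~von Oswald, E.~Niklasson, E.~Randazzo, J.~Sacramento, A.~Mordvintsev,
A.~Zhmoginov and M.~Vladymyrov (2023).
Transformers learn in-context by gradient descent. \emph{ICML}.

\bibitem[Wei et~al.(2022)]{wei2022}
J.~Wei, X.~Wang, D.~Schuurmans, M.~Bosma, B.~Ichter, F.~Xia, E.~Chi, Q.~Le and
D.~Zhou (2022).
Chain-of-thought prompting elicits reasoning in large language models.
\emph{NeurIPS}.

\bibitem[Zhang et~al.(2024)]{zhang2024}
R.~Zhang, S.~Frei and P.~L.~Bartlett (2024).
Trained transformers learn linear models in-context.
\emph{Journal of Machine Learning Research} 25.

\end{thebibliography}

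\end{document}
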